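# Using One Tree to Estimate the Convergence Rate to Consensus of Every Stubborn Set in a Reversible Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a consensus model with stubborn nodes, the rate of convergence is governed by the time a random walker needs to reach the stubborn set. We ask whether this rate can be read off from bottlenecks. The ordinary bottleneck ratio can be wrong by a factor proportional to the number of nodes $N$. For every irreducible reversible walk we construct, in deterministic polynomial time, one weighted tree whose leaves are exactly the nodes of the network. For all stubborn sets simultaneously, cuts in this tree determine the convergence rate, the largest expected first hitting time, and the expected first hitting time from stationarity. The error is a factor polylogarithmic in $1/c_{\min}$, where $c_{\min}$ is the smallest stationary flow on an edge. For the uniform walk on any connected graph this factor is polylogarithmic in $N$, and a factor of order $\log N$ is unavoidable. The resulting surrogate can be updated in polylogarithmically many arithmetic operations when a stubborn node is added or removed.

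## 1 Introduction

In the DeGroot model [9], agents repeatedly replace their values by weighted averages of the values of their neighbors. If the agents of a set $A$ are stubborn and never update, the others converge at a rate determined by the random walk absorbed at $A$. Borkar, Nair and Sanketh [6] and Clark et al. [8] used this connection to select stubborn sets by supermodular optimization.

Hunt [11] asked which features of the graph make a set effective. She bounded the sum $F(A)$ of the expected first hitting times from above, using the bottleneck ratio of the complement of $A$, the number of uncovered edges, and an accessibility measure. From this bound she extracted a cheap surrogate for $F$, and gave numerical evidence that it identifies good sets.

A surrogate that is guaranteed to rank sets correctly, up to a stated factor, must satisfy bounds in both directions. Ordinary bottleneck ratios do so only with the quadratic loss in Cheeger's inequality [14]. On a cycle with one stubborn node, the smallest bottleneck ratio has order $1/N$, while the convergence rate has order $1/N^2$.

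We show that the quadratic loss disappears when boundaries are measured in a suitable tree. For every irreducible reversible walk there is one tree, with one leaf per node, such that the convergence rate of every stubborn set $A$ is comparable to

$$\min_{\emptyset\ne S\subseteq V\setminus A}\ \frac{\text{weight of the cheapest tree cut separating } S \text{ from the other nodes}}{\text{stationary probability of } S}.$$

Squaring the denominator gives the reciprocal of the expected first hitting time from stationarity. Both comparisons hold within a fixed power of $\log(1/c_{\min})$, with no assumption on degrees, expansion or geometry. The sum $F(A)$ is determined within a further factor equal to the ratio of the largest and smallest stationary probabilities.

The closest earlier result is Räcke's theorem that one tree approximates all cuts of a graph [19]; see [1] for recent constructions. John, Meierhans and Probst Gutenberg [12] use such trees to choose a set with a nearly optimal ordinary bottleneck ratio. Since these trees preserve cuts, they inherit Cheeger's loss.

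Maz'ya's capacity criterion [16] avoids that loss, as does Schild's Schur complement inequality [20]. These criteria replace cuts by electrical capacities and do not provide a fixed combinatorial model. In Euclidean space, trees are known to model capacities [17].

One cannot ask a tree to reproduce the entire electrical behavior of a network. The effective resistances of the cycle already require distortion of order $N$ in any tree metric [18]. In the metric setting this obstacle is avoided by discarding or duplicating points; see [10]. Here no node is discarded or duplicated. We know of no earlier theorem of this kind for the convergence rates of general graphs.

Section 3 states the result. In section 4 we build a sequence of distances from stopped random walks. The energy estimate there uses entropy, as in Benjamini, Duminil-Copin, Kozma and Yadin [5], and has the form of a cutoff Sobolev inequality of Barlow and Bass [4]. Changing the measure together with the metric is in the spirit of Kajino and Murugan [13].

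In section 5 we turn these distances into nested cells, in the manner of Christ's cubes [7]. The tools are region growing [3, 15] and a rounding argument like that of Shmoys and Tardos [21]. The main difficulty is that the stationary mass of a set may lie almost entirely on its rim. We therefore protect some of the relevant mass of each cell in its interior. Section 6 derives the bounds and their algorithmic consequences.

## 2 Notation

Let $P$ be an irreducible transition matrix on a set $V$ of $N\ge2$ nodes, reversible with respect to its stationary distribution $\pi$. For $x\neq y$ put $c(x,y)=\pi(x)P(x,y)$. Let $c_{\min}$ be the smallest positive value of $c$, and set

$$\Lambda=\lceil\log_2(1/c_{\min})\rceil+4 .$$

Then $\Lambda\ge5$, $\ \pi(x)\ge c_{\min}\ge 2^{4-\Lambda}$ and $N\le 2^{\Lambda-4}$. For the uniform walk on a connected graph, lazy or not, $\Lambda=O(\log N)$.

We write $a\lesssim b$ if $a\le\Lambda^{C}b$ for an absolute constant $C$, and $a\approx b$ if also $b\lesssim a$. A *dyadic* number is one of the form $2^i$ with $i\in\mathbb Z$. Statements about running time assume that $P$ is rational.

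For a measure $\mu$ on $V$ write $\mu[f]=\sum_x\mu(x)f(x)$. The Laplacian and the energy are

$$Lf(x)=\sum_{y\ne x} c(x,y)(f(x)-f(y)),\qquad \mathcal E(f)=\sum_{\{x,y\}}c(x,y)(f(x)-f(y))^2 .$$

The energy of a maximum or minimum of functions is at most the sum of their energies. The Cauchy–Schwarz inequality along a path gives

$$(f(x)-f(y))^2\le (N/c_{\min})\,\mathcal E(f). \tag{1}$$

We write $\operatorname{clip}(a)=\min(1,\max(0,a))$. For a pseudometric $D$ define the measure

$$\Gamma_D(x)=\sum_{y\neq x} c(x,y)D(x,y)^2 .$$

Let $\mathcal N(S,r)=\{x:D(x,S)\le r\}$. The function $\psi=\operatorname{clip}(1-D(\cdot,S)/r)$ changes only across edges with an endpoint in $\mathcal N(S,r)$, so

$$\mathcal E(\psi)\le r^{-2}\,\Gamma_D(\mathcal N(S,r)). \tag{2}$$

## 3 Problem Setting

Let $A$ be a nonempty proper subset of $V$, with complement $A^c$, and let $T_A=\min\{n\ge0:X_n\in A\}$ be its first hitting time. At each step the consensus error is multiplied by $P_A$, the restriction of $P$ to $A^c$. The *convergence rate* $\lambda(A)$ is one minus the spectral radius of $P_A$. The objective in [11] is $F(A)=\sum_x\mathbb E_x[T_A]$.

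We use the standard formulas

$$\lambda(A)=\min_f\frac{\mathcal E(f)}{\pi[f^2]},\qquad \mathbb E_\pi[T_A]=\max_f\frac{\pi[f]^2}{\mathcal E(f)}, \tag{3}$$

where $f\ge0$ is nonzero and vanishes on $A$. The first is the Rayleigh principle. The second follows from the Cauchy–Schwarz inequality, because $f(x)=\mathbb E_x[T_A]$ satisfies $Lf=\pi$ on $A^c$, and hence $\mathcal E(f)=\pi[f]$.

Let $\mathcal T$ be a tree with leaf set $V$ and positive edge weights. For a set $X$ of vertices of $\mathcal T$, let $w(\partial X)$ be the total weight of the edges leaving $X$. For $S\subseteq V$ define

$$b(S)=\min\{w(\partial X): X\cap V=S\}.$$

Our surrogates are

$$\Phi(A)=\min_{\emptyset\neq S\subseteq A^c}\frac{b(S)}{\pi(S)},\qquad \Theta(A)=\max_{\emptyset\neq S\subseteq A^c}\frac{\pi(S)^2}{b(S)} .$$

**Theorem 1.** *For every irreducible reversible $P$ there is a rooted weighted tree $\mathcal T$ of depth $5\Lambda$, with leaf set $V$, such that for every nonempty proper subset $A$ of $V$,*

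$$\lambda(A)\approx\Phi(A),\qquad \max_x\mathbb E_x[T_A]\approx\frac1{\Phi(A)},\qquad \mathbb E_\pi[T_A]\approx\Theta(A).$$

*Consequently $\Theta(A)/\pi_{\max}\lesssim F(A)\lesssim\Theta(A)/\pi_{\min}$. The tree can be computed deterministically in polynomial time.*

The proof uses the parameters

$$h=5\Lambda,\qquad \rho=\frac1{500\Lambda^4},\qquad \sigma=9\Lambda^2\rho,\qquad M=\frac{16\Lambda}{\rho^{2}} .$$

## 4 Distances from Stopped Walks

### 4.1 One scale

Let $\mu$ be a strictly positive measure on $V$, viewed also as a diagonal matrix. Put

$$R=(L+\mu)^{-1}\mu,\qquad \|g\|_\mu^2=\mathcal E(g)+\mu[g^2].$$

The matrix $R$ is stochastic and has positive entries. To interpret its row $R_x$, start the walk at $x$ and stop it on each visit to $z$ with probability $\mu(z)/(\mu(z)+\pi(z))$. Then $R_x$ is the law of the stopping place. Let $d_\mu(x,y)$ be the total variation distance between $R_x$ and $R_y$.

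**Lemma 1.**

*(a) For every $g$, $\ \Gamma_{d_\mu}[g^2]\le\Lambda\|g\|_\mu^2$.*

*(b) Let $f:V\to[0,1]$ and let $m\ge1$ be an integer. There is a function $g\ge0$ with $\|g\|_\mu^2\le16m^2\mathcal E(f)$ such that $|f(x)-f(y)|<2/m$ whenever $g(x)<1$, $g(y)<1$ and $d_\mu(x,y)\le1/2$.*

*(c) If $\mu\ge3\pi$, then $d_\mu(x,y)\ge1/2$ for all $x\ne y$. If $\mu(V)\le c_{\min}/(4N)$, then $d_\mu\le1/2$ everywhere.*

**Proof:** (a) Let $\eta(x)=-\sum_zR(x,z)\ln R(x,z)$, so that $0\le\eta\le\Lambda$. With $\mathrm{KL}$ denoting relative entropy,

$$\eta(x)-\eta(y)=\mathrm{KL}(R_y\|R_x)-\sum_z\big(R(x,z)-R(y,z)\big)\ln R(x,z).$$

Multiply by $c(x,y)$, sum over $y$, and use $LR=\mu(I-R)$. This gives

$$L\eta(x)=\sum_{y\ne x}c(x,y)\,\mathrm{KL}(R_y\|R_x)-\mu(x)\ln R(x,x)-\mu(x)\eta(x).$$

By Pinsker's inequality, $L\eta\ge2\Gamma_{d_\mu}-\mu\eta$. Hence $v=\Lambda+\eta$ satisfies $Lv/v\ge\Gamma_{d_\mu}/\Lambda-\mu$. For any positive $v$,

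$$\sum_x\frac{Lv(x)}{v(x)}g(x)^2=\sum_{\{x,y\}}c(x,y)\Big(g(x)^2+g(y)^2-\frac{v(y)}{v(x)}g(x)^2-\frac{v(x)}{v(y)}g(y)^2\Big)\le\mathcal E(g).$$

These two inequalities prove (a).

(b) For any function $u$, the difference $e=u-Ru$ solves $(L+\mu)e=Lu$. Taking the inner product with $e$ and applying Cauchy–Schwarz gives $\|e\|_\mu^2\le\mathcal E(u)$.

Let $f_i=\operatorname{clip}(mf-i)$ for $0\le i<m$. Across any edge, the increments of the $f_i$ have the same sign and add up to the increment of $mf$. Thus $\sum_i\mathcal E(f_i)\le m^2\mathcal E(f)$, and

$$g=4\max_i|f_i-Rf_i|$$

satisfies the stated norm bound.

Suppose $f(y)-f(x)\ge2/m$. Then $f_i(x)=0$ and $f_i(y)=1$ for some $i$. If $d_\mu(x,y)\le1/2$, then $|Rf_i(x)-Rf_i(y)|\le1/2$, which forces $g(x)\ge1$ or $g(y)\ge1$.

(c) If $\mu\ge3\pi$, the walk stops at its starting point with probability at least $3/4$. This proves the first claim.

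For the second, $Rf$ minimizes $\mathcal E(u)+\mu[(u-f)^2]$ over $u$. Comparison with $u=0$ gives $\mathcal E(Rf)\le\mu(V)$ for every $f:V\to[0,1]$. By (1), $|Rf(x)-Rf(y)|\le1/2$ for all such $f$. $\Box$

### 4.2 A sequence of scales

We want a set of small diameter at one scale to be almost a point at the next. Running the walk longer does not ensure this, since two nodes may keep different probabilities of entering a distant trap for a very long time. We therefore work downward from the coarsest scale. We stretch each distance by $1/\rho$ and include the energy of the stretched distance in the next stopping measure.

**Proposition 1.** *There are pseudometrics $D_0,\dots,D_h$ and strictly positive measures $\omega_0,\dots,\omega_h$ on $V$ with the following properties.*

*(D1) $D_0(x,y)=1$ for $x\neq y$, and $D_j\equiv0$ for $j\ge2\Lambda$. If $D_{j-1}(x,y)<1$, then $D_j(x,y)\le\rho D_{j-1}(x,y)$.*

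*(D2) $\Gamma_{D_j}\le\omega_j$ and $\omega_{j-1}\le M\omega_j$ pointwise.*

*(D3) For every $f:V\to[0,1]$, every integer $m\ge1$ and every $j$, there is a set $E_j$ with $\omega_j(E_j)\le64\Lambda m^2\mathcal E(f)$ such that $|f(x)-f(y)|<2/m$ whenever $x,y\notin E_j$ and $D_j(x,y)\le1/2$.*

*(D4) $\omega_h(V)\le\omega_j(x)$ for all $x\in V$ and $j<2\Lambda$.*

**Proof:** Write $\Gamma_j=\Gamma_{D_j}$. For $j\ge2\Lambda$ put $D_j\equiv0$ and $\mu_j=2^{3-2\Lambda}\pi$. For $j=2\Lambda-1,\dots,0$, let $\mu_j(x)$ be the least dyadic number that is at least

$$2\mu_{j+1}(x)+\rho^{-2}\Gamma_{j+1}(x),$$

and let

$$D_j=\min\big(1,\max(d_{\mu_j},\,D_{j+1}/\rho)\big).$$

Finally put $\omega_0=\Gamma_0$ and $\omega_j=\Gamma_j+\omega_{j-1}/M$.

Since $\mu_1\ge4\pi$, Lemma 1(c) gives $D_1(x,y)\ge1/2$ for $x\ne y$, and so $D_0(x,y)=1$. The rest of (D1), and (D2), follow from the definitions.

Write $\|\cdot\|_j=\|\cdot\|_{\mu_j}$. By construction $\Gamma_j\le\Gamma_{d_{\mu_j}}+\mu_j$, so Lemma 1(a) gives

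$$\Gamma_j[g^2]\le2\Lambda\|g\|_j^2 .$$

Also $\mu_j\le4\mu_{j+1}+2\rho^{-2}\Gamma_{j+1}$, so

$$\|g\|_j^2\le(4+4\Lambda\rho^{-2})\|g\|_{j+1}^2\le\tfrac12M\|g\|_{j+1}^2 .$$

Induction on $j$, using these two inequalities, yields

$$\omega_j[g^2]\le4\Lambda\|g\|_j^2. \tag{4}$$

The constant in (4) does not grow with $j$.

Now $D_j(x,y)\le1/2$ implies $d_{\mu_j}(x,y)\le1/2$. This holds by definition for $j<2\Lambda$, and by Lemma 1(c) for $j\ge2\Lambda$. Take $g$ from Lemma 1(b) and set $E_j=\{g\ge1\}$. Then (4) gives (D3).

Since $\Gamma_j\le\pi$, every $\omega_j$ has total mass at most $2$. Therefore, for $j<2\Lambda$,

$$\omega_h(V)\le2M^{-3\Lambda}\le M^{-2\Lambda}c_{\min}\le M^{-j}\Gamma_0(x)\le\omega_j(x).\qquad\Box$$

## 5 A Tree of Cells

We write $\mathcal N_j$ for neighborhoods in $D_j$. The construction uses the following form of region growing twice at each level.

**Lemma 2.** *Let $D$ be a pseudometric on $V$, let $r>0$, and let $k\ge1$ be an integer. Let $Y_1,Y_2,\dots$ be subsets of $V$ such that every closed ball of radius $k\Lambda r$ meets at most $k$ of them. Then there are nonempty subsets of $\bigcup_aY_a$, each of diameter at most $2k\Lambda r$ and at mutual distances greater than $r$, whose union contains at least half of the $\pi$-mass of every $Y_a$.*

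**Proof:** Start with $U=\bigcup_aY_a$. While $U$ is nonempty, pick $x\in U$ and let

$$Z_i=\{y\in U:D(x,y)\le ir\},\qquad 0\le i\le k\Lambda .$$

Every nonempty set has mass between $c_{\min}$ and $1$. So for each $a$, the inequality $\pi(Y_a\cap Z_{i+1})>2\pi(Y_a\cap Z_i)$ holds for fewer than $\Lambda$ indices $i$. At most $k$ values of $a$ are involved, so for some $i<k\Lambda$ it holds for no $a$.

Keep $Z_i$ and delete $Z_{i+1}$ from $U$. All later sets are farther than $r$ from $Z_i$. At least half of the deleted mass of each $Y_a$ is kept. $\Box$

### 5.1 Algorithm description

We build nested partitions of $V$ into *cells* of levels $0,\dots,h$. Each cell $C$ has a weight $w_C$ and an enlargement $C^*$. We also define labels $s_0(x)\le s_1(x)\le\cdots$. Informally, $s_j(x)$ is the longest time scale at which the mass of $x$ has been accounted for by mass lying safely inside one of its cells.

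At level $0$ the cells are the singletons, with

$$\{x\}^*=\{x\},\qquad w_{\{x\}}=\omega_0(x),\qquad s_0(x)=\pi(x)/\omega_0(x).$$

Given level $j-1$, we construct level $j$ in five steps. All distances in these steps are measured in $D_j$.

**Step 1: bricks.** Apply Lemma 2 with $k=1$ and $r=3\Lambda\sigma$ to the set of nodes not yet covered, and repeat. Each round covers at least half of the remaining mass, so at most $\Lambda$ rounds are needed. The resulting sets, called *bricks*, partition $V$. For a brick $B$ put

$$B^*=\mathcal N_j\big(B,(\Lambda+1)\sigma\big),\qquad w_B=\omega_j(B^*).$$

Bricks from the same round have disjoint enlargements. Hence every node lies in at most $\Lambda$ of the sets $B^*$. Each $B^*$ has diameter at most $9\Lambda^2\sigma<1/6$.

**Step 2: a time scale for each brick.** Fix a brick $B$. For $S\subseteq V$, let $t(S)$ be the largest dyadic $t$ such that

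$$\pi\{x\in S:s_{j-1}(x)<t\}>t\,w_B, \tag{5}$$

and let $t(S)=0$ if there is none.

If $t$ satisfies (5), then $t<1/w_B$. If in addition $2tw_B<c_{\min}$, then $2t$ also satisfies (5). So the nonzero values of $t(S)$ lie in $[c_{\min}/(2w_B),1/w_B)$, and $t(S)$ takes fewer than $\Lambda$ values in all.

Since $t(S)$ is monotone in $S$, there is an $i$ with $0\le i<\Lambda$ for which

$$I_B=\mathcal N_j(B,i\sigma)\quad\text{and}\quad J_B=\mathcal N_j\big(B,(i+1)\sigma\big)$$

have the same value $t_B$. Note that $\mathcal N_j(J_B,\sigma)\subseteq B^*$. Put

$$Y_B=\{x\in I_B:s_{j-1}(x)<t_B\}.$$

Then $\pi(Y_B)\ge t_Bw_B$, and $Y_B$ is empty if $t_B=0$.

**Step 3: cores.** Apply Lemma 2 to the sets $Y_B$, with $k=\Lambda$ and $r=4\rho$. The hypothesis holds because a ball of radius $4\Lambda^2\rho\le\sigma$ that meets $Y_B$ has its center in $B^*$.

Call the resulting sets *cores*. They have diameter at most $8\Lambda^2\rho$, so

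$$\mathcal N_j(Z,3\rho)\subseteq J_B\quad\text{whenever a core } Z \text{ meets } Y_B. \tag{6}$$

In particular, a core meets at most $\Lambda$ of the sets $Y_B$.

**Step 4: groups.** Call $B$ *concentrated* if $Y_B\ne\emptyset$ and some core $Z$ has $\pi(Y_B\cap Z)\ge\pi(Y_B)/(4\Lambda)$. Each concentrated brick selects one such core. Call all other bricks *spread*.

For each spread brick, list the cores meeting $Y_B$ so that their masses in $Y_B$ satisfy $a_1\ge a_2\ge\cdots$. Divide the list into consecutive bundles of $\Lambda$ cores, dropping an incomplete last bundle.

Every bundle contains $\Lambda$ cores, and every core lies in at most $\Lambda$ bundles. By Hall's theorem we can choose a different core from each bundle. The mass in $Y_B$ of the cores chosen for $B$ is at least

$$a_\Lambda+a_{2\Lambda}+\cdots\ \ge\ \frac1\Lambda\sum_{i\ge\Lambda}a_i\ \ge\ \frac1\Lambda\Big(\frac12-\frac14\Big)\pi(Y_B).$$

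We now arrange bricks and cores into *groups*.

- Each spread brick forms a group with the cores chosen for it.
- A concentrated brick joins the group containing its selected core, if there is one.
- Each remaining selected core forms a new group with all the bricks that selected it.
- All other cores are discarded.

Let $Y_B'$ be the part of $Y_B$ lying in the cores of the group of $B$. For both kinds of brick,

$$\pi(Y_B')\ge\frac{t_Bw_B}{4\Lambda}. \tag{7}$$

**Step 5: cells.** A node within distance $2\rho$ of a retained core *points to* the group of that core. This is unambiguous, since cores are more than $4\rho$ apart. Every other node points to the group of its own brick.

Choose a representative node in each cell of level $j-1$, and send the entire cell to the group to which its representative points. The union of the cells sent to a group, if nonempty, is a cell $C$ of level $j$.

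Let $\mathcal B(C)$ be the set of bricks in that group. Define

$$C^*=\bigcup_{B\in\mathcal B(C)}B^*,\qquad w_C=\sum_{B\in\mathcal B(C)}w_B .$$

For $x\in C$, let $s_j(x)$ be the maximum of $s_{j-1}(x)$ and all $t_B$ with $B\in\mathcal B(C)$ and $x\in J_B$.

At each level $j\ge2\Lambda$ there is one brick and one cell, both equal to $V$. The cells of all levels are the vertices of $\mathcal T$, and the cell of level $h$ is the root. Each other cell $C$ is joined to the cell of the next level containing it by an edge of weight $w_C$.

**REMARK:** The construction takes polynomial time. The number $\Lambda$ is polynomial in the input length. The dyadic rounding in Proposition 1 keeps the entries of every $\mu_j$ at polynomial bit length. All remaining operations are linear solves, rational arithmetic, region growing and bipartite matching.

**Lemma 3.** *Let $C$ be a cell of level $j$, and let $t$ be dyadic.*

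*(a) $\mathcal N_j(C,\sigma)\subseteq C^*$, the $D_j$-diameter of $C^*$ is at most $1/2$, and $\omega_j(C^*)\le w_C$. For any $U\subseteq V$, the cells of level $j$ with enlargement contained in $U$ have total weight at most $\Lambda\omega_j(U)$.*

*(b) If $j\ge1$ and $B\in\mathcal B(C)$, then $\mathcal N_j(Y_B',\rho)\subseteq C\cap B^*$.*

*(c) $\pi\{x\in C:s_j(x)<t\}\le t\,w_C$.*

*(d) If $j\ge1$, then for every $U\subseteq V$,*

$$\pi\{x\in U:s_{j-1}(x)<t\}\le t\Lambda M\,\omega_j(\mathcal N_j(U,\rho)).$$

**Proof:** At level $0$, (a) and (c) are immediate. Let $j\ge1$ and assume the lemma at level $j-1$. By (D1), the enlargement of a cell of level $j-1$ has $D_j$-diameter at most $\rho$. In particular, every node is within $\rho$ of its representative.

(a) The representative of a node $x\in C$ lies either in a brick of the group or within $2\rho$ of one of its cores. Every core of the group meets $Y_B$ for some brick $B$ of the group. By (6),

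$$C\subseteq\bigcup_{B\in\mathcal B(C)}J_B . \tag{8}$$

This proves the first inclusion.

If the group has a spread brick $B_0$, then by (6) every $B^*$ in the group meets $B_0^*$. Otherwise all of these sets contain a common core. Each has diameter less than $1/6$, so their union has diameter at most $1/2$. The statements about weights follow from the definition of $w_C$ and the overlap bound in Step 1.

(b) A node within $\rho$ of $Y_B'$ has its representative within $2\rho$ of a core of the group, so it lies in $C$. It lies in $B^*$ by (6).

(c) By (8), each node being counted lies in some $J_B$ with $B\in\mathcal B(C)$. Then $t_B<t$ and $s_{j-1}(x)<t$. Since $t>t(J_B)$, inequality (5) fails for $J_B$, so these nodes of $J_B$ have mass at most $tw_B$. Sum over $B$.

(d) Every cell of level $j-1$ that meets $U$ has its enlargement inside $\mathcal N_j(U,\rho)$. Apply (c) and (a) at level $j-1$, and then (D2). $\Box$

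### 5.2 Quality of the approximation

We first show that a function of small energy yields a cheap cut in the tree.

**Proposition 2.** *For every $f:V\to[0,1]$ there is a set $S$ with $\{f=1\}\subseteq S\subseteq\{f>0\}$ and $b(S)\lesssim\mathcal E(f)$.*

**Proof:** Take the sets $E_j$ from (D3), with $m=8h$. Call a cell $C$ of level $j<h$ *bad* if $C^*\subseteq E_j\cup E_{j+1}$. By Lemma 3(a) and (D2), the bad cells have total weight at most

$$\sum_{j<h}\Lambda\big(\omega_j(E_j)+M\omega_{j+1}(E_{j+1})\big)\le64h\Lambda^2(1+M)m^2\,\mathcal E(f)\lesssim\mathcal E(f).$$

For each cell $C$ of level $j$, choose a node $x_C\in C^*$, outside $E_j$ if possible. At a leaf, this node is the leaf itself.

Let $C$ be a cell of level $j<h$ that is not bad, and let $C'$ be its parent. By (D1) and Lemma 3(a),

$$C^*\subseteq\mathcal N_{j+1}(C',\rho)\subseteq C'^* .$$

There is a node $y\in C^*\setminus(E_j\cup E_{j+1})$. It follows that $x_C\notin E_j$ and $x_{C'}\notin E_{j+1}$. Comparing both nodes with $y$ by (D3) gives $|f(x_C)-f(x_{C'})|<4/m$.

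Delete the edge above every bad cell. Two leaves in the same component are joined by at most $2h$ edges, so their values of $f$ differ by less than $8h/m=1$. Let $S$ consist of the leaves in those components that meet $\{f=1\}$. Then $f>0$ on $S$, and the deleted edges separate $S$ from the other leaves. $\Box$

In the other direction, a cheap cut in the tree yields a function of small energy that equals one on a substantial part of the set.

**Proposition 3.** *For every nonempty proper subset $S$ of $V$ there is a function $g:V\to[0,1]$, vanishing outside $S$, such that*

$$\mathcal E(g)\lesssim b(S)\qquad\text{and}\qquad \pi\{g=1\}\gtrsim\pi(S).$$

**Proof:** Choose a set $X$ of cells with $X\cap V=S$ and $w(\partial X)=W:=b(S)$. A *top* is a cell of $X$ that is the root or whose parent is outside $X$. A *hole* is a cell outside $X$ whose parent is in $X$.

The holes have total weight at most $W$. Since $S$ is nonempty and proper, $\partial X$ contains the edge above some cell of level less than $2\Lambda$. By (D4), the root has weight at most $W$. Thus the tops have total weight at most $2W$.

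Put $Q=32(h+1)\Lambda^4M^2$, and choose a dyadic $t$ with

$$\frac{\pi(S)}{2QW}<t\le\frac{\pi(S)}{QW}. \tag{9}$$

*Choosing a level.* From each $x\in S$, move up the tree within $X$ until a top is reached. By Lemma 3(c), the nodes whose label at the level of this top is less than $t$ have mass at most $2tW\le\pi(S)/2$.

For each remaining node, consider the first level at which its label is at least $t$. Its cell at that level belongs to $X$. Hence there is a level $j$ that is this first level for all nodes of a set $S_1\subseteq S$ with

$$\pi(S_1)\ge\frac{\pi(S)}{2(h+1)}\ge16\Lambda^4M^2\,tW. \tag{10}$$

If $j=0$, take $g=\mathbf 1_{S_1}$. Then

$$\mathcal E(g)\le\omega_0(S_1)\le\pi(S_1)/t\le2QW,$$

and we are done.

Assume $j\ge1$. Let $\mathcal F$ be the family of bricks $B$ of level $j$ that have $t_B\ge t$ and belong to $\mathcal B(C)$ for some $C\in X$. Each $x\in S_1$ has $s_{j-1}(x)<t$ and lies in $J_B$ for some $B\in\mathcal F$. Lemma 3(d), applied to each $J_B$, gives $\pi(S_1)\le t\Lambda M\sum_{B\in\mathcal F}w_B$. By (10),

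$$\sum_{B\in\mathcal F}w_B\ge16\Lambda^3MW. \tag{11}$$

*Avoiding the holes.* From now on we consider only holes of level less than $j$. For such a hole $H$, of level $i$, put

$$\widetilde H=\mathcal N_i(H,\rho),\qquad\psi_H=\operatorname{clip}\big(1-D_i(\cdot,H)/\rho\big).$$

By (2), (D2) and Lemma 3(a), $\mathcal E(\psi_H)\le\rho^{-2}w_H$. Moreover, for every dyadic $t'$,

$$\pi\{x\in\widetilde H:s_{j-1}(x)<t'\}\le t'\Lambda M\,w_H. \tag{12}$$

For $i\ge1$ this follows from Lemma 3(d), because $s_{j-1}\ge s_{i-1}$ and $\mathcal N_i(H,2\rho)\subseteq H^*$. For $i=0$ we have $\widetilde H=H$, and it follows from Lemma 3(c).

Call $B\in\mathcal F$ *spoiled* if the holes with $\widetilde H\cap Y_B'\neq\emptyset$ have total weight greater than $w_B/(8\Lambda^2M)$.

By (D1), each $\widetilde H$ has $D_j$-diameter at most $\rho$. If it meets $Y_B'$, it is therefore contained in $B^*$. So each hole is counted for at most $\Lambda$ bricks, and the spoiled bricks have total weight at most $8\Lambda^3MW$. By (11), the unspoiled bricks of $\mathcal F$ have total weight

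$$W'\ge8\Lambda^3MW.$$

Let $B\in\mathcal F$ be unspoiled. Every node of $Y_B'$ has $s_{j-1}<t_B$. Using (7), and (12) with $t'=t_B$, we obtain

$$\pi\Big(Y_B'\setminus\bigcup_H\widetilde H\Big)\ge\frac{t_Bw_B}{4\Lambda}-\frac{t_Bw_B}{8\Lambda}\ge\frac{t\,w_B}{8\Lambda}.$$

Let $S'$ be the union of these sets over all unspoiled $B\in\mathcal F$. A node lies in at most $\Lambda$ of them, so

$$\pi(S')\ge\frac{tW'}{8\Lambda^2}\ge tW\ge\frac{\pi(S)}{2Q}. \tag{13}$$

*The test function.* With an empty maximum interpreted as zero, put

$$g=\min\Big(\operatorname{clip}\big(1-D_j(\cdot,S')/\rho\big),\ 1-\max_H\psi_H\Big).$$

Then $g=1$ on $S'$.

Suppose $g(x)>0$. By Lemma 3(b), the cell of level $j$ containing $x$ belongs to $X$. Also $x$ lies in no hole of lower level. So the path from that cell down to $x$ stays in $X$, and $x\in S$.

In particular $S'\subseteq S$. Thus (13) and (9) give

$$W'\le8\Lambda^2\pi(S)/t\le16\Lambda^2QW.$$

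Finally, $\mathcal N_j(S',\rho)$ is covered by the enlargements of the unspoiled bricks. By (2) and (D2),

$$\mathcal E(g)\le\rho^{-2}(W'+W)\lesssim W.\qquad\Box$$

## 6 Two-sided bounds and a surrogate

### 6.1 Proof of Theorem 1

Fix a nonempty proper set $A$. For each nonempty $S\subseteq A^c$, insert the function of Proposition 3 into (3). This gives

$$\lambda(A)\lesssim\Phi(A),\qquad\mathbb E_\pi[T_A]\gtrsim\Theta(A).$$

For the converse bounds we use Maz'ya's truncation argument [16]. Let $f\ge0$ vanish on $A$. For $i\in\mathbb Z$ put

$$S_i=\{f\ge2^i\},\qquad f_i=\operatorname{clip}(2^{1-i}f-1).$$

Across each edge, the increments of the functions $2^{i-1}f_i$ have the same sign and add up to the increment of $f$. Hence

$$\sum_i4^{i-1}\mathcal E(f_i)\le\mathcal E(f). \tag{14}$$

Proposition 2, applied to $f_i$, gives a set $S$ with $S_i\subseteq S\subseteq A^c$ and $b(S)\lesssim\mathcal E(f_i)$. Therefore

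$$\Phi(A)\,\pi(S_i)\lesssim\mathcal E(f_i),\qquad\pi(S_i)^2\lesssim\Theta(A)\,\mathcal E(f_i). \tag{15}$$

Since $\pi[f^2]\le\sum_i4^{i+1}\pi(S_i)$, inequalities (14) and (15) give $\Phi(A)\pi[f^2]\lesssim\mathcal E(f)$. Thus $\Phi(A)\lesssim\lambda(A)$.

Next take $f(x)=\mathbb E_x[T_A]$, for which $\mathcal E(f)=\pi[f]\le\max f$. By (1), its nonzero values lie between $1$ and $N/c_{\min}\le2^{2\Lambda}$. Using (14) and (15) on each term,

$$\pi[f]\le\sum_{i=0}^{2\Lambda}2^{i+1}\pi(S_i)\lesssim\sqrt{\Theta(A)\,\mathcal E(f)}=\sqrt{\Theta(A)\,\pi[f]} .$$

Thus $\mathbb E_\pi[T_A]\lesssim\Theta(A)$.

The number $\max_x\mathbb E_x[T_A]$ is the largest row sum of the nonnegative matrix $(I-P_A)^{-1}$. It is therefore at least the spectral radius of that matrix, which is $1/\lambda(A)$. By reversibility, $P_A$ has norm $1-\lambda(A)$ on $L^2(\pi)$, so

$$\mathbb P_x(T_A>n)\le\min\big(1,\ \pi(x)^{-1/2}(1-\lambda(A))^n\big).$$

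Summing over $n$ gives $\mathbb E_x[T_A]=O(\Lambda/\lambda(A))$.

The bounds on $F$ follow from $\pi_{\min}F(A)\le\mathbb E_\pi[T_A]\le\pi_{\max}F(A)$. $\Box$

**REMARK:** Section 5 uses $\pi$ only as a probability vector with entries at least $c_{\min}$. We may use the uniform vector there instead. The argument above then gives a tree for which $\min_{\emptyset\ne S\subseteq A^c}b(S)/|S|$ is within $\Lambda^{O(1)}$ of the smallest eigenvalue of the grounded Laplacian, the restriction of $L$ to $A^c$.

### 6.2 A logarithmic loss is necessary

**Proposition 4.** *Consider the uniform walk on the $n\times n$ torus, with $N=n^2$. If a weighted tree satisfies $\Phi(A)\le\lambda(A)\le\alpha\Phi(A)$ for all nonempty proper $A$, then $\alpha=\Omega(\log N)$.*

**Proof:** Cheeger's inequality for the absorbed walk [14] states that

$$\lambda(A)\ge\frac12\min_{\emptyset\ne U\subseteq A^c}\Big(\frac{\mathcal E(\mathbf 1_U)}{\pi(U)}\Big)^2 .$$

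A set of $k\le N/2$ nodes of the torus has $\Omega(\sqrt k)$ boundary edges. Hence $\lambda(S^c)=\Omega(1/|S|)$ whenever $1\le|S|\le N/2$. For such $S$,

$$b(S)\ge\pi(S)\Phi(S^c)=\Omega\big(1/(\alpha N)\big).$$

Since $b(S)=b(S^c)$, the same bound holds for every nonempty proper $S$. So $\Phi(\{a\})=\Omega(1/(\alpha N))$ for every node $a$.

On the other hand, $f(x)=\ln(1+\operatorname{dist}(x,a))$ has $\mathcal E(f)=O((\log N)/N)$ and $\pi[f^2]=\Omega(\log^2N)$. By (3), $\lambda(\{a\})=O(1/(N\log N))$. Comparing the two bounds proves the claim. $\Box$

### 6.3 Computing with the surrogate

Because each node is a single leaf, changing its status affects only one path of the tree.

**Corollary 1.** *Let $P$ be irreducible and reversible. After polynomial preprocessing, estimates of $\lambda(A)$, $\max_x\mathbb E_x[T_A]$ and $\mathbb E_\pi[T_A]$, each within a factor $\Lambda^{O(1)}$, can be maintained with $O(\Lambda^2)$ arithmetic operations per insertion or deletion of a stubborn node.*

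**Proof:** For $\phi>0$ let

$$G_A(\phi)=\max_{S\subseteq A^c}\big(\phi\,\pi(S)-b(S)\big).$$

Then $\Phi(A)\ge\phi$ exactly when $G_A(\phi)=0$. Also $\Theta(A)=4\sup_\phi G_A(\phi)/\phi^2$, where the best choice for a given $S$ is $\phi=2b(S)/\pi(S)$.

For nonempty proper $S$, Proposition 2 gives $b(S)\lesssim\mathcal E(\mathbf 1_S)\le\pi(S)$. Theorem 1 and (1) give $b(S)/\pi(S)\gtrsim\lambda(S^c)\ge c_{\min}/N$. So $O(\Lambda)$ dyadic values of $\phi$ determine both surrogates within a factor of two.

Fix one such $\phi$. Within the subtree below a cell $C$, maximize $\phi\pi(X\cap V)-w(\partial X)$ over sets $X$ avoiding $A$. Let $u_1(C)$ and $u_0(C)$ be the maxima with $C\in X$ and $C\notin X$, respectively.

At a leaf $x$ we have $u_0=0$, while $u_1=\phi\pi(x)$ if $x\notin A$ and $u_1=-\infty$ if $x\in A$. At any other cell,

$$u_a(C)=\sum_{C'\text{ child of }C}\max\big(u_a(C'),\ u_{1-a}(C')-w_{C'}\big),\qquad a\in\{0,1\}. \tag{16}$$

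The larger of the two values at the root is $G_A(\phi)$. Changing one leaf changes one term of each sum at each of its $h$ ancestors. $\Box$

Selection problems also reduce to dynamic programs on the tree. The program in part (a) below is essentially that of Andreev et al. [2] and of [12].

**Corollary 2.** *Let $P$ be irreducible and reversible.*

*(a) Suppose the nodes have nonnegative integer costs, and an integer budget $K$ suffices for some node but not for all of $V$. In time polynomial in the input length and $K$, one can find a set of cost at most $K$ whose convergence rate is within $\Lambda^{O(1)}$ of the best possible.*

*(b) Given a proper subset $A$ and an integer $0\le r<|A|$, one can find in polynomial time at most $r$ nodes whose removal from $A$ minimizes the convergence rate within a factor $\Lambda^{O(1)}$.*

**Proof:** By Theorem 1 it suffices to optimize $\Phi$ within a factor of two. We try each of the dyadic values $\phi$ used above.

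(a) Both mass and boundary weight add over the components of a set of tree vertices. So $\Phi(A)\ge\phi$ holds exactly when $\phi\pi(X\cap V)\le w(\partial X)$ for every connected $X$ avoiding $A$.

Define $e=u_1$ at the leaves, and

$$e(C)=\sum_{C'\text{ child of }C}\max\big(e(C'),-w_{C'}\big)$$

at all other cells. The condition becomes $e(C)\le w_C$ at every cell other than the root, and $e\le0$ at the root.

This recursion is monotone. For each cell and each total cost up to $K$, it therefore suffices to keep the smallest value of $e$ among the choices satisfying the conditions in that subtree. These tables are computed by adding the children one at a time.

(b) We must minimize $b(S)/\pi(S)$ over nonempty $S$ with $|S\cap A|\le r$. Allow all leaves in (16), and record in addition the number of leaves of $A$ placed in $X$. This maximizes $\phi\pi(S)-b(S)$ under the constraint, and so decides whether the minimum ratio is less than $\phi$. Take the set $S$ found for the smallest such $\phi$, and remove $S\cap A$ from $A$. $\Box$

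## 7 Conclusion

We considered whether the convergence rate to consensus can be characterized by bottlenecks, with a guarantee in both directions. For reversible walks, one tree does this for all stubborn sets, within a factor polylogarithmic in $1/c_{\min}$. Up to that factor, a set is effective exactly when every group of remaining nodes is expensive to cut off in the tree, relative to its stationary mass. The same tree estimates the largest and the stationary expected first hitting times. It therefore provides a surrogate of the kind sought in [11], with a proved error bound.

The result has several limits. The power of $\Lambda$ produced by the proof is large, while Proposition 4 forces only one logarithm. The construction is polynomial but not designed for large networks. For the unweighted sum $F$ we lose the additional factor $\pi_{\max}/\pi_{\min}$, which equals one for the uniform walk on a regular graph. We do not know whether $\Lambda$ can be replaced by $\log N$ for arbitrary weights, or whether a similar tree exists for the hitting times of nonreversible walks.

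## References

1. D. Agassy, D. Dorfman and H. Kaplan, Improved tree sparsifiers in near-linear time, arXiv:2511.06574.
2. K. Andreev, C. Garrod, D. Golovin, B. Maggs and A. Meyerson, Simultaneous source location, *ACM Trans. Algorithms* 6 (2009).
3. B. Awerbuch and D. Peleg, Sparse partitions, *Proc. FOCS* (1990).
4. M. T. Barlow and R. F. Bass, Stability of parabolic Harnack inequalities, *Trans. Amer. Math. Soc.* 356 (2004).
5. I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, Disorder, entropy and harmonic functions, *Ann. Probab.* 43 (2015).
6. V. S. Borkar, J. Nair and N. Sanketh, Manufacturing consent, *Proc. Allerton Conference* (2010).
7. M. Christ, A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral, *Colloq. Math.* 60/61 (1990).
8. A. Clark, B. Alomair, L. Bushnell and R. Poovendran, Minimizing convergence error in multi-agent systems via leader selection: a supermodular optimization approach, arXiv:1306.4949.
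9. M. H. DeGroot, Reaching a consensus, *J. Amer. Statist. Assoc.* 69 (1974).
10. A. Filtser and H. Le, Clan embeddings into trees, and low treewidth graphs, arXiv:2101.01146.
11. F. Y. Hunt, Using first hitting times to find sets that maximize the convergence rate to consensus, arXiv:1812.08881.
12. J. John, S. Meierhans and M. Probst Gutenberg, An approximation algorithm for graph label selection, arXiv:2605.18623.
13. N. Kajino and M. Murugan, On the conformal walk dimension: quasisymmetric uniformization for symmetric diffusions, *Invent. Math.* 231 (2023).
14. G. F. Lawler and A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Trans. Amer. Math. Soc.* 309 (1988).
15. N. Linial and M. Saks, Low diameter graph decompositions, *Combinatorica* 13 (1993).
16. V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer (2011).
17. Y. Peres, Intersection-equivalence of Brownian paths and certain branching processes, *Comm. Math. Phys.* 177 (1996).
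18. Y. Rabinovich and R. Raz, Lower bounds on the distortion of embedding finite metric spaces in graphs, *Discrete Comput. Geom.* 19 (1998).
19. H. Räcke, Minimizing congestion in general networks, *Proc. FOCS* (2002).
20. A. Schild, A Schur complement Cheeger inequality, arXiv:1811.10834.
21. D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, *Math. Programming* 62 (1993).
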